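# THE LIMIT LAW OF E-ESTIMATORS IN THE BINOMIAL MODEL: TIED CELLS AND LARGE m

Claude

*Autonomous unpublished manuscript*

An E-estimator of the binomial$(m,\pi)$ parameter minimizes a relative entropy in which the ratios of observed to fitted frequencies are clipped at constants $c_1$ and $c_2$. For fixed $m$, we find its limit law whenever the population criterion has a unique interior minimum with positive one-sided curvatures. This includes the case in which a population ratio equals a clipping constant, where the two-piece Gaussian limit stated by Ruckstuhl and Welsh is in general incorrect. Under the binomial model with $c_2<\infty$, we also let the sample size $n$ and the variance $\sigma^2=m\pi(1-\pi)$ tend to infinity at arbitrary relative rates. The limit is then Gaussian, with an explicit efficiency determined by the limit of $n/\sigma$. For fixed $\pi$, the two results give an approximation at the model which is uniform in $m$.

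*AMS 2000 subject classifications.* Primary 62F12, 62F35.

*Key words and phrases.* E-estimation, efficiency, minimum disparity estimation, non-Gaussian limit, sparse tables.

## 1. Introduction

Let $Y_1,\ldots,Y_n$ be independent observations from a probability function $f$ on $\{0,\ldots,m\}$, to which we wish to fit
$$p_\pi(k)=\binom mk\pi^k(1-\pi)^{m-k}.$$
Write $f_n(k)$ for the relative frequency of cell $k$. Ruckstuhl and Welsh [9] defined the E-estimator $\hat\pi$ as the minimizer of $H(\pi,f_n)$, where
$$H(\pi,f)=\sum_{k=0}^m\rho\left(\frac{f(k)}{p_\pi(k)}\right)p_\pi(k).$$
Here $\rho(x)=x\log x$ on $[c_1,c_2]$, and $\rho$ continues along its tangents outside this interval. They advocated $c_2=1$ against gross errors and $c_1=1$ against truncation. With either choice, every cell sits at a corner of the estimating function when the model is true.

The main theorem of [9] states that such corners produce a limit made of two Gaussian halves. Welz [12] has since proved asymptotic normality for a much wider class of categorical models, assuming that no cell sits at a corner, and leaves the remaining case open. Both papers keep the sample space fixed as $n$ grows.

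We remove both restrictions for the binomial model. Theorem 1 gives the limit for fixed $m$, with or without cells at a corner, when $H(\cdot,f)$ has a unique, nondegenerate interior minimum. It shows that the formula of [9] fails at the model with $c_2=1$, for every $m\ge2$ and all but finitely many $\pi$. Theorem 2 gives the limit at the model when $c_2<\infty$ and $\sigma^2=m\pi(1-\pi)\to\infty$. It shows that full efficiency then requires $n/\sigma\to\infty$, even if $c_1<1<c_2$.

We expand the criterion in Section 2 and review related work in Section 3. The limit theorems are in Section 4 and their proofs are in the Appendix.

## 2. E-estimators and tied cells

Throughout, the tuning constants are fixed, with $0\le c_1\le1\le c_2\le\infty$ and $c_1<c_2$. At $\pi=0,1$ we define $H$ by its limit, which makes it jointly lower semicontinuous. The estimator is any measurable global minimizer over $[0,1]$. With $\chi(x)=\min\{c_2,\max(c_1,x)\}$,
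$$\frac{\partial}{\partial\pi}H(\pi,f)=-\sum_k\chi\left(\frac{f(k)}{p_\pi(k)}\right)p'_\pi(k).\tag{2.1}$$

Suppose that $H(\cdot,f)$ has a unique minimizer $\pi_o\in(0,1)$, and put
$$p_k=p_{\pi_o}(k),\qquad r_k=\frac{f(k)}{p_k},\qquad s_k=\frac{k-m\pi_o}{\pi_o(1-\pi_o)},\qquad I=\frac m{\pi_o(1-\pi_o)}.$$
Let $S$ be the support of $f$, and let $\mathcal Z$ be the space of vectors which vanish off $S$ and sum to zero. The limit $Z\sim N(0,\operatorname{diag}(f)-ff^T)$ of $n^{1/2}(f_n-f)$ has a density on $\mathcal Z$.

We call $k\in S$ *tied* if $r_k$ equals $c_1$ or $c_2$. For $k\in S$, the directional derivative of $\chi$ at $r_k$ is
$$\ell_k(u)=\begin{cases}u,&c_1<r_k<c_2,\\ \max(u,0),&r_k=c_1,\\ \min(u,0),&r_k=c_2,\\0,&\text{otherwise.}\end{cases}$$
The polynomial $D(\pi)=-\sum_k\chi(r_k)p_\pi(k)$ has $D'(\pi_o)=0$ by (2.1). Set $\kappa=D''(\pi_o)$ and
$$M(t,z)=\frac{\kappa t^2}2+\sum_{k\in S}\frac{\ell_k(z_k-tf(k)s_k)^2}{2f(k)}.$$

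**LEMMA 1.** *There is a function $C(z)$ such that, as $(t,z)\to0$ in $\mathbb R\times\mathcal Z$,*
$$H(\pi_o+t,f+z)=C(z)+M(t,z)+O(|t|^3+|z|^3).$$

The proof is in Appendix A. The right and left curvatures of $H(\cdot,f)$ at $\pi_o$ are therefore $J_\pm=2M(\pm1,0)$.

Even when both curvatures are positive, $M(\cdot,z)$ can be flat at its minimum, so we need a second criterion. Let $b(z)=\ell_{k_0}(z_{k_0})$ if $k_0=m\pi_o$ belongs to $S$, and let $b(z)=0$ otherwise. If $b(z)\ne0$, put
$$R(t,z)=\tfrac12I\,b(z)t^2+\tfrac16D'''(\pi_o)t^3.$$
If $b(z)=0$, let $R(t,z)$ be the nonzero term of lowest degree in $D(\pi_o+t)-D(\pi_o)$, with $R=0$ if $D$ is constant.

## 3. Relationship to other approaches

3.1. *The earlier theory of E-estimators.* Theorem 1 of [9] assumes that $c_1<1$ and that $H(\cdot,f)$ is convex near a unique interior minimizer. It gives the limiting distribution function of $n^{1/2}(\hat\pi-\pi_o)$ as $\Phi(y/V_+)$ for $y>0$ and $\Phi(y/V_-)$ for $y<0$. Each $V_\pm$ is a standard deviation divided by $J_\pm$, so the statement presupposes $J_\pm>0$. At the model with $c_2=1$, the constants are
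$$V_\pm^2=\frac{J_\pm-\Delta^2}{J_\pm^2},\qquad J_\pm=\sum_{\pm s_k>0}p_ks_k^2,\qquad\Delta=\sum_{s_k>0}p_ks_k.\tag{3.1}$$

The proof there linearizes in $f_n$ at a parameter value within $O(n^{-1/2})$ of $\pi_o$. For a tied cell, the distance to the corner then has the same order as $f_n-f$, so the corner is crossed with nonvanishing probability. The Gaussian limit of [9] in the absence of ties is unaffected.

3.2. *Minimum disparity and M-estimators.* Smooth minimum disparity estimators are efficient at a fixed model (Lindsay [6]). Theorem 2 of Welz [12] allows corners but excludes ties through its Condition C.10. Welz observes that a tie might give a Gaussian, non-Gaussian or set-valued limit. Simpson, Carroll and Ruppert [10] found non-Gaussian limits for M-estimators with discrete data. Their estimating functions, unlike (2.1), are linear in $f_n$.

Our arguments use the standard localization of M-estimators (van der Vaart and Wellner [11], Section 3.2). Criteria with components of different orders were studied by Radchenko [8], and almost sure uniqueness of nonconvex minima by Cox [5].

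3.3. *Sparse tables.* Limit theorems for sums over many multinomial cells, with moments computed from Poisson counts, go back at least to Morris [7]. Algeri and Khmaladze [1] treat consistent roots of centred estimating equations for Poisson counts whose means have a fixed order. Their linear representation has the form that we obtain when $n/\sigma$ has a finite positive limit. Here the equation is not centred, the cell means may vanish or diverge, and the global minimizer has to be located.

## 4. Asymptotic distribution of the E-estimator

4.1. *Fixed $m$.*

**THEOREM 1.** *Suppose that $\pi_o\in(0,1)$ is the unique minimizer of $H(\cdot,f)$ on $[0,1]$ and that $J_+,J_->0$. For almost every $z\in\mathcal Z$, exactly one point $T(z)$ minimizes $R(\cdot,z)$ among the global minimizers of $M(\cdot,z)$, and*
$$n^{1/2}(\hat\pi-\pi_o)\to T(Z)\quad\text{in distribution}.$$
*If the data instead come from $f^{(n)}$, supported on $S$, with $n^{1/2}(f^{(n)}-f)\to h$, the limit is $T(Z+h)$. The criterion $R$ is needed only if $\kappa=0$ and no cell with $s_k\ne0$ has $c_1<r_k<c_2$.*

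The proof is in Appendix B. Without ties, $T$ is linear and we recover the known Gaussian limit. At the model, the theorem takes the following form, proved in Appendix C.

**COROLLARY 1.** *Let $f=p_{\pi_*}$ with $0<\pi_*<1$. Then Theorem 1 applies with $\pi_o=\pi_*$. Suppose that $c_2=1$ or $c_1=1$.*

(i) *If $c_2=1$, then $T(Z)$ is the minimizer of $\sum_k\min(Z_k-tp_ks_k,0)^2/p_k$ farthest from zero. If $c_1=1$, it is the minimizer of $\sum_k\max(Z_k-tp_ks_k,0)^2/p_k$ nearest to zero.*

(ii) *If $m\pi_*$ is not an integer, the minimizer is unique, and $T(Z)$ is the sum of a $N(0,1/I)$ variable and an independent variable.*

(iii) *If $c_2=1$ and $m\ge2$, then for all but finitely many $\pi_*$ the law of $T(Z)$ differs from the two-piece Gaussian law with scales* (3.1).

REMARK 1. Take $m=2$ and $\pi_*=1/2$. The variables $\zeta=(Z_2-Z_0)/2$ and $W=(Z_0+Z_2)/2$ are independent, with variances $1/8$ and $1/16$. Write $x_\pm=\max(\pm x,0)$.

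If $c_2=1$, the minimizers form the interval $[\zeta-W_+,\zeta+W_+]$, so
$$T=\zeta+\operatorname{sgn}(\zeta)W_+.$$
Its variance is $5/32+\phi(0)^2/\sqrt8\approx0.2125$, where $\phi$ is the standard normal density. Formula (3.1) would give $N(0,0.1875)$.

If $c_1=1$, then $T=\operatorname{sgn}(\zeta)(|\zeta|-W_-)_+$. This has an atom at zero and a smaller variance than the limit $\zeta$ of the maximum likelihood estimator.

REMARK 2. The first order argument extends to a correctly specified $d$-parameter model with positive, three times continuously differentiable probabilities on finitely many cells. Assume an interior true value, nonsingular information and a consistent estimator. Lemma 1 and the rate argument of Appendix B, Step 1, hold with $t^Ts_k$ in place of $ts_k$.

If any $d$ of the score vectors are linearly independent, $M(\cdot,Z)$ has a unique minimizer, which is then the limit. Indeed, each convex summand is affine along the set of minimizers, so $\xi_k=\ell_k(Z_k-p_kt^Ts_k)$ is constant on that set. Since $\sum_k\xi_ks_k=0$, either at least $d+1$ of the $\xi_k$ are nonzero or all vanish. In the latter case their arguments have one sign and sum to zero, so they vanish too. Either way $t$ is determined.

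4.2. *Increasing $m$.* Now let $c_2<\infty$ and $f=p_{\pi_*}$, and write $\sigma^2=m\pi_*(1-\pi_*)$. The central cells have expected counts of order $n/\sigma$. Let $P_u$ be Poisson with mean $u$, and define
$$g(x,v)=\min\{(x-c_1v)_+,(c_2-c_1)v\},$$
$$\alpha(u)=\frac{\operatorname{Cov}\{g(P_u,u),P_u\}}u,\qquad\beta(u)=\frac{\operatorname{Var}g(P_u,u)}u.$$
For $0<\lambda<\infty$, put
$$e(\lambda)=\frac{\left\{\int x^2\alpha(\lambda\phi(x))\phi(x)\,dx\right\}^2}{\int x^2\beta(\lambda\phi(x))\phi(x)\,dx}.$$
At the endpoints, put
$$e(0)=\frac{3\sqrt3}8\approx0.650,\qquad e(\infty)=\begin{cases}1,&c_1<1<c_2,\\ \{2-4\phi(0)^2\}^{-1}\approx0.733,&c_1=1\text{ or }c_2=1.\end{cases}$$

**THEOREM 2.** *Suppose that $c_2<\infty$ and that the data are binomial$(m,\pi_*)$, where $m$ and $\pi_*$ depend on $n$. If $n\to\infty$, $\sigma\to\infty$ and $n/\sigma\to\lambda\in[0,\infty]$, then*
$$(nI)^{1/2}(\hat\pi-\pi_*)\to N\{0,1/e(\lambda)\}\quad\text{in distribution}.$$
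*The function $e$ is continuous and positive on $[0,\infty]$. It is less than one unless $\lambda=\infty$ and $c_1<1<c_2$.*

**COROLLARY 2.** *Fix $\pi_*\in(0,1)$ and $c_2<\infty$. Under the binomial$(m,\pi_*)$ model, let $\mathcal L_m$ be the law of $I^{1/2}T(Z)$, and let $\mathcal L_{m,n}$ be the law of*
$$\{nI\,e(n/\sigma)/e(\infty)\}^{1/2}(\hat\pi-\pi_*).$$
*The Lévy distance between $\mathcal L_{m,n}$ and $\mathcal L_m$ tends to zero as $n\to\infty$, uniformly in $m\ge1$. Moreover, $\mathcal L_m\to N\{0,1/e(\infty)\}$ as $m\to\infty$.*

These results are proved in Appendices D and E.

REMARK 3. Put $\hat\sigma^2=m\hat\pi(1-\hat\pi)$. Under the model, with $c_2<\infty$, the interval
$$\hat\pi\pm\Phi^{-1}(1-\varepsilon/2)\left\{\frac{\hat\pi(1-\hat\pi)}{nm\,e(n/\hat\sigma)}\right\}^{1/2}$$
has limiting coverage $1-\varepsilon$ whenever $n,\sigma\to\infty$. This follows along subsequences from Theorem 2 and $\hat\sigma/\sigma\to1$ in probability. If the factor $e$ is omitted, as the fixed-$m$ theory suggests for $c_1<1<c_2$, a nominal 95% interval has limiting coverage 88.6% when $n/\sigma\to0$.

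REMARK 4. The value $e(0)$ is free of the tuning constants. It equals the efficiency of the minimum $L_2$ estimator of a normal mean (Basu et al. [3]). At the other extreme, (3.1) gives $IV_\pm^2\to2-4\phi(0)^2$ as $m\to\infty$. Thus the formula of [9] becomes correct when first $n$ and then $m$ tends to infinity.

## 5. Discussion

When $m$ is fixed and cells are tied, the set of clipped cells remains random in the limit, and the estimator depends nonlinearly on the whole vector $Z$. When $\sigma$ is large, averaging over cells restores normality at the model. Clipping then also acts on the Poisson noise in the counts, which explains the dependence on $n/\sigma$.

Theorem 1 does not treat minima with zero curvature. Theorem 2 does not treat contamination, $c_2=\infty$, or sequences with $m\to\infty$ and bounded $\sigma$.

## APPENDIX

### A. Proof of Lemma 1

For $k\in S$, put $\delta_k=\{f(k)+z_k\}/p_{\pi_o+t}(k)-r_k$ and
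$$F_k(t,z)=\{f(k)+z_k\}\int_0^{\delta_k}\frac{\ell_k(u)}{(r_k+u)^2}\,du\ge0.$$
Then $\partial F_k/\partial t=-\ell_k(\delta_k)p'_{\pi_o+t}(k)$. For small $(t,z)$ we have $\chi(r_k+\delta_k)=\chi(r_k)+\ell_k(\delta_k)$, while cells outside $S$ have ratio zero. Hence (2.1) gives the exact identity
$$H(\pi_o+t,f+z)=C(z)+D(\pi_o+t)-D(\pi_o)+\sum_{k\in S}F_k(t,z).\tag{A.1}$$
Now $\delta_k=\{z_k-tf(k)s_k\}/p_k+O(t^2+|z|^2)$ and
$$F_k=\frac{f(k)\ell_k(\delta_k)^2}{2r_k^2}+O(|t|^3+|z|^3).$$
Substituting these and expanding $D$ proves the lemma. □

### B. Proof of Theorem 1

If $S$ is a single point there is nothing to prove, so assume that it is not. Let $\epsilon\downarrow0$ and $z^\epsilon\to z$ in $\mathcal Z$, and let $\pi_o+\epsilon t^\epsilon$ minimize $H(\cdot,f+\epsilon z^\epsilon)$. We show that $t^\epsilon\to T(z)$ for all $z$ outside a null set. The distributional statements then follow from the multinomial central limit theorem and Skorokhod's representation, applied to the smallest and largest minimizers.

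*Step 1: first order.* Lower semicontinuity and the uniqueness of $\pi_o$ give $\epsilon t^\epsilon\to0$. Since $J_\pm>0$ and each $\ell_k$ is Lipschitz, there are positive constants with
$$M(t,z)\ge ct^2-C|z|^2,\qquad M(0,z)\le C|z|^2.\tag{B.1}$$
Comparing $t^\epsilon$ with zero in Lemma 1 shows that $t^\epsilon$ is bounded. As $M$ is homogeneous of degree two, every limit point of $t^\epsilon$ minimizes $M(\cdot,z)$. This finishes the proof if that minimizer is unique.

*Step 2: multiple minimizers.* We need two facts.

(a) *If $\chi(r_k)$ is constant in $k$, then $f=p_{\pi_o}$.* Otherwise $r_k<1<r_l$ for some $k,l$, and then $\chi(r_k)<\chi(r_l)$.

(b) *The scores $s_k$, $k\in S$, are neither all positive nor all negative.* Otherwise the identity
$$0=-D'(\pi_o)=\sum_{k\in S}\{\chi(r_k)-c_1\}p_ks_k$$
would force $\chi(r_k)=c_1$ for all $k$. By (a), $S$ would contain both $0$ and $m$, a contradiction.

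By (B.1), $v(z)=\min_tM(t,z)$ is locally Lipschitz, so it is differentiable almost everywhere on $\mathcal Z$. Take a point of differentiability $z$ with $z_k\neq0$ for all $k\in S$, and suppose that $t<t'$ both minimize $M(\cdot,z)$.

Both $M(t,\cdot)-v$ and $M(t',\cdot)-v$ attain their minimum at $z$, so the gradients of $M(t,\cdot)$ and $M(t',\cdot)$ along $\mathcal Z$ agree. Thus
$$\frac{\ell_k(z_k-tf(k)s_k)-\ell_k(z_k-t'f(k)s_k)}{f(k)}$$
is constant over $k\in S$. It is either zero or has the sign of $s_k$, so it is zero by (b). Monotonicity of $\ell_k$ now gives $\ell_k(z_k-uf(k)s_k)=0$ for $u\in[t,t']$ whenever $s_k\ne0$. In particular, no such cell has $c_1<r_k<c_2$.

On $[t,t']$ the derivative of $M(\cdot,z)$ is therefore $\kappa u$. It vanishes at both ends, so $\kappa=0$. The set of minimizers is consequently
$$\mathcal T=\{u:\ell_k(z_k-uf(k)s_k)=0\text{ for all }k\in S\text{ with }s_k\ne0\}.$$
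This is a nondegenerate compact interval. Its endpoints are $z_k/\{f(k)s_k\}$ and $z_l/\{f(l)s_l\}$ for two distinct tied cells $k,l$.

In this situation $R(\cdot,z)$ is not identically zero. If it were, then $b(z)=0$ and $D$ would be constant. The polynomials $p_\pi(k)$ are linearly independent and sum to one, so (a) would give $f=p_{\pi_o}$. For $u\in\mathcal T$, the numbers $z_k-up_ks_k$, $0\le k\le m$, would then have a common weak sign and sum to zero. They would all vanish, which cannot happen for two values of $u$.

*Step 3: selection within $\mathcal T$.* Put
$$Q_\epsilon(t)=D(\pi_o+\epsilon t)-D(\pi_o)+F_{k_0}(\epsilon t,\epsilon z^\epsilon)-F_{k_0}(0,\epsilon z^\epsilon),$$
omitting the last two terms if $m\pi_o\notin S$. For bounded $t$,
$$\delta_{k_0}=\epsilon z_{k_0}/p_{k_0}+o(\epsilon),\qquad p'_{\pi_o+\epsilon t}(k_0)=-Ip_{k_0}\epsilon t+O(\epsilon^2).$$
By the formula for $\partial F_k/\partial t$, the last two terms of $Q_\epsilon$ equal $\epsilon^3Ib(z)t^2/2+o(\epsilon^3)$. If $b(z)=0$, they are exactly zero for small $\epsilon$, because $z_{k_0}\ne0$.

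Hence $\epsilon^{-j}Q_\epsilon\to R(\cdot,z)$ uniformly on bounded sets. Here $j=3$ if $b(z)\ne0$, and $j$ is the degree of $R$ otherwise.

Let $t$ be interior to $\mathcal T$. For small $\epsilon$, we have $F_k(\epsilon t,\epsilon z^\epsilon)=0$ whenever $s_k\ne0$. These terms are nonnegative at $t^\epsilon$, so (A.1) gives $Q_\epsilon(t^\epsilon)\le Q_\epsilon(t)$. Every limit point of $t^\epsilon$ therefore minimizes $R(\cdot,z)$ over $\mathcal T$.

*Step 4: uniqueness.* Suppose that $R(\cdot,z)$ has two minimizers $t\neq t'$ on $\mathcal T$.

If $R$ is a monomial, they are the endpoints and $t+t'=0$. This linear equation in $z$ holds on all of $\mathcal Z$ only if $S=\{k,l\}$ and $f(k)s_k=f(l)s_l$, which (b) excludes. It therefore defines a null set.

Otherwise $R=at^2+dt^3$, with $a=Iz_{k_0}/2$ and $d\ne0$. A cubic has at most one local minimum, so one minimizer is an endpoint, say $t=z_k/\{f(k)s_k\}$. The other is the second endpoint, $0$, or $-2a/(3d)$. Each of these is a linear form in $z$. Equality of the two values requires
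$$a(t+t')+d(t^2+tt'+t'^2)=0.$$
The left side is a polynomial in $z$. It is nonzero at the vector with $z_k=1$, $z_l=-1$ and all other entries zero, since there $a=0$ and $t\ne0$. Its zero set is null, and there are only finitely many such polynomials. □

### C. Proof of Corollary 1

The function $\rho(x)-x+1$ is nonnegative, and it is strictly positive on at least one side of $1$. Hence $\pi_*$ is the unique minimizer of $H(\cdot,p_{\pi_*})$. Also $D$ is constant and $\kappa=0$, and $J_\pm>0$ because the scores take both signs.

When $\mathcal T$ is nondegenerate, Step 2 above shows that $b(z)\ne0$. Then $R=Ib(z)t^2/2$, with $b(z)<0$ if $c_2=1$ and $b(z)>0$ if $c_1=1$. This proves (i).

If $m\pi_*$ is not an integer, no score vanishes. An interval of minimizers would force every convex summand of $M$ to vanish there, which the last argument of Step 2 excludes. So the minimizer is unique for every $z$.

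Put $\zeta=\sum_ks_kZ_k/I$ and $Z_k^\perp=Z_k-\zeta p_ks_k$. Then $\zeta\sim N(0,1/I)$ is independent of $Z^\perp$, and $T(Z)=\zeta+T(Z^\perp)$. This proves (ii).

For (iii), take $m\pi_*$ not an integer. By (ii), the limiting distribution function is differentiable, so it cannot be two-piece Gaussian with $V_+\ne V_-$. From (3.1),
$$V_+^2-V_-^2=(J_+^{-1}-J_-^{-1})\{1-\Delta^2(J_+^{-1}+J_-^{-1})\}.$$
Cauchy–Schwarz gives $\Delta^2/J_\pm\le\sum_{\pm s_k>0}p_k$. For $m\ge2$, at least one of these inequalities is strict, so the second factor is positive.

The first factor vanishes only if $\sum_k\operatorname{sgn}(k-m\pi_*)(k-m\pi_*)^2p_{\pi_*}(k)=0$. On each interval $j<m\pi_*<j+1$, this sum is a polynomial with linear coefficient $\pm m$. It has finitely many zeros. □

### D. Proof of Theorem 2

*Notation and basic bounds.* Put
$$\lambda_n=n/\sigma,\qquad\omega=\min(1,\lambda_n),\qquad x_k=(k-m\pi_*)/\sigma.$$
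Reparametrize by $\theta=\sigma(\operatorname{logit}\pi-\operatorname{logit}\pi_*)$, and write
$$p_k(\theta)=p_\pi(k),\qquad u_k(\theta)=np_k(\theta),\qquad\mu_\theta=m(\pi-\pi_*)/\sigma,\qquad y_k(\theta)=x_k-\mu_\theta.$$
An omitted argument means $\theta=0$. We have $p_k'(\theta)=y_k(\theta)p_k(\theta)$ and $|\log\mu_\theta'|\le|\theta|/\sigma$. Until Step 5, $\theta$ ranges over a fixed bounded set, on which the positive constants $c,C$ may depend.

A binomial distribution with variance $\tau^2$ has all its probabilities at most $C/\tau$. By Stirling's formula, as $\tau\to\infty$ its probability at the standardized point $y$ is
$$\tau^{-1}\phi(y)\{1+O((1+|y|^3)/\tau)\},\qquad|y|\le\log\tau,\tag{D.1}$$
uniformly in the parameters. Comparing $p_k(\theta)$ with $p_k(\theta\pm8)$ gives
$$\sigma p_k(\theta)\le Ce^{-8|x_k|}.\tag{D.2}$$
Below, sums over $k$ are converted to integrals by (D.1), with domination supplied by (D.2).

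Let $N_k=nf_n(k)$ and $G(x,v)=\int_0^vg(x,w)w^{-1}dw$. By (2.1), $\hat\theta$ maximizes
$$L(\theta)=\sum_kG(N_k,u_k(\theta))\ge0,$$
whose derivative is
$$U(\theta)=\sum_kg(N_k,u_k(\theta))y_k(\theta).$$
The increment $\nabla g(j,v)=g(j+1,v)-g(j,v)$ is the length of $[j,j+1]\cap[c_1v,c_2v]$. Thus
$$0\le\nabla g(j,u_k(\theta))\le C\omega,\qquad\sum_j|\nabla g(j,v)-\nabla g(j,v')|\le C|v-v'|.\tag{D.3}$$

With $\xi$ an independent uniform variable on $(0,1)$, define
$$A(u,v)=\mathrm Eg(P_u,v)=\int_{c_1v}^{c_2v}\Pr(P_u>y)\,dy,$$
$$a(u,v)=\partial_uA(u,v)=\mathrm E\nabla g(P_u,v)=\Pr(c_1v<P_u+\xi<c_2v).$$
The Poisson covariance identity gives $\alpha(u)=a(u,u)$. If $c_2v\le1$, then $g(P_u,v)=(c_2-c_1)v1\{P_u>0\}$ and $a(u,v)=(c_2-c_1)ve^{-u}$.

Suppose that $u/\lambda_n\to\phi(x)$ and $v/u=1+O(n^{-1/2})$. Then
$$a(u,v)/\omega\to\bar\alpha(x),\qquad\beta(u)/\omega^2\to\bar\beta(x),\tag{D.4}$$
where the limits are bounded, positive and even. There are three cases.

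- For $\lambda=0$, the preceding formulas give $\bar\alpha=(c_2-c_1)\phi$ and $\bar\beta=\bar\alpha^2$.
- For $0<\lambda<\infty$, (D.4) follows by continuity.
- For $\lambda=\infty$, we have $|v-u|/u^{1/2}=O(\sigma^{-1/2})$. The central limit theorem, with uniform integrability, gives $(\bar\alpha,\bar\beta)=(1,1)$ if $c_1<1<c_2$, and $(1/2,\,1/2-\phi(0)^2)$ otherwise.

Put $J=\int x^2\phi\bar\alpha$ and $K=\int x^2\phi\bar\beta$. In every case $J^2/K=e(\lambda)$, and dominated convergence also gives the continuity of $e$. For $0<u<\infty$, the function $g(\cdot,u)$ is nonlinear on the nonnegative integers, so $\alpha(u)^2<\beta(u)$. A further application of Cauchy–Schwarz gives $e(\lambda)<1$ for $0<\lambda<\infty$.

*Step 1: the bias.* We show that, uniformly in $\theta$,
$$B(\theta):=\sum_ky_k(\theta)A(u_k(\theta),u_k(\theta))=O(\omega\lambda_n^{1/2})=o(\omega n^{1/2}).\tag{D.5}$$
For almost every $u$,
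$$\frac d{du}A(u,u)=a(u,u)+c_2\Pr(P_u>c_2u)-c_1\Pr(P_u>c_1u).$$
This is $O(u)$. It is also $1-c_1+O(u^{-1/2})$, by Chebyshev's inequality and the bound $\max_j\Pr(P_u=j)\le Cu^{-1/2}$.

Let $A_0(u)=A(u,u)$ if $\lambda_n\le1$, and $A_0(u)=A(u,u)-(1-c_1)u$ otherwise. Then $A_0(0)=0$ and
$$|A_0'(u)|\le C\omega u^{-1/2},\qquad0<u\le C\lambda_n.\tag{D.6}$$
Since $\sum_ky_k(\theta)u_k(\theta)=0$, we may replace $A(u,u)$ by $A_0(u)$ in $B(\theta)$.

Let $\tau^2=m\pi(1-\pi)$ and $\tilde y_k=(k-m\pi)/\tau$, so that $\tau/\sigma\to1$. Replace $u_k(\theta)$ by $n\phi(\tilde y_k)/\tau$ and extend the sum to all integers $k$. By (D.6), the error is at most
$$C\omega\lambda_n^{1/2}\sum_k|\tilde y_k|\,\left|\{\tau p_k(\theta)\}^{1/2}-\phi(\tilde y_k)^{1/2}\right|=O(\omega\lambda_n^{1/2}).$$
Here we used (D.1) for $|\tilde y_k|\le\log\tau$ and (D.2) elsewhere.

What remains is $(\tau/\sigma)\sum_k\psi(\tilde y_k)$, where $\psi(y)=yA_0(n\phi(y)/\tau)$. This function is odd, so its integral is zero. The sum $\sum_k\psi(\tilde y_k)$ is therefore bounded in modulus by the total variation of $\psi$, which is $O(\omega\lambda_n^{1/2})$ by (D.6). This proves (D.5).

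*Step 2: the mean.* For a function $\varphi$ on the integers with increments bounded by one, the expectations of $\varphi$ under binomial$(n,p)$ and Poisson$(np)$ differ by at most $Cn^{1/2}p^{3/2}$, with $C$ absolute (Barbour and Xia [2]). By (D.2) and (D.3), replacing each $N_k$ by a Poisson variable changes $\mathrm EU(\theta)$ by $O(\omega\lambda_n^{1/2})$. Together with (D.5), this gives
$$\mathrm EU(\theta)=-\Lambda(\theta)+o(\omega n^{1/2}),\tag{D.7}$$
where
$$\Lambda(\theta)=n\int_0^\theta\sum_ky_k(\theta)y_k(\vartheta)p_k(\vartheta)\,a(u_k(\vartheta),u_k(\theta))\,d\vartheta.$$
We need the behaviour of the mean on three scales.

First, (D.4) gives, uniformly for bounded $t$,
$$\Lambda(tn^{-1/2})=\omega n^{1/2}\{Jt+o(1)\}.\tag{D.8}$$

Second, there is a $\delta>0$ such that, for large $n$,
$$\theta\Lambda(\theta)\ge cn\omega\theta^2,\qquad|\theta|\le\delta.\tag{D.9}$$
To see this, note that $a(u,v)\ge c\min(1,v)$ whenever $\max(c_1,1/2)\le u/v\le c_2$. This follows from the explicit formula for small $v$, from the central limit theorem for large $v$, and from continuity and positivity in between. The permitted range of $u/v$ contains a one-sided neighbourhood of $1$.

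On the two blocks $1\le x_k\le2$ and $-2\le x_k\le-1$, the quantity $\log\{u_k(\vartheta)/u_k(\theta)\}$ is $O(\delta)$ and has opposite signs. For small $\delta$, one block therefore contributes at least $c\omega$ to the sum defining $\Lambda$, with $c$ independent of $\delta$. Since $y_k(\theta)y_k(\vartheta)\ge-\delta^2$ for every $k$, the other cells contribute at least $-C\delta^2\omega$. This proves (D.9).

Third, $A(\lambda_nu,\lambda_nv)/(\lambda_n\omega)$ converges locally uniformly to a function $\bar A(u,v)$ which is nondecreasing in $u$. It equals $(c_2-c_1)uv$ when $\lambda=0$ and $g(u,v)$ when $\lambda=\infty$. Since $A(u_k,u_k(\theta))\le C\omega u_k$, the ratio $\mathrm EU(\theta)/(n\omega)$ converges boundedly to
$$\Upsilon(\theta)=\int_0^\infty y\left[\bar A\{\phi(y+\theta),\phi(y)\}-\bar A\{\phi(y-\theta),\phi(y)\}\right]dy.$$
Monotonicity gives $\theta\Upsilon(\theta)\le0$ for all $\theta$. By (D.9), $\theta\Upsilon(\theta)\le-c\theta^2$ for $|\theta|\le\delta$.

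*Step 3: the fluctuations.* The Efron–Stein inequality ([4], Theorem 3.1), applied by deleting one observation, gives
$$\operatorname{Var}\sum_k\varphi_k(N_k)\le n\sum_kp_k\,\mathrm E\{\nabla\varphi_k(N_k')\}^2,$$
where $N_k'$ is binomial$(n-1,p_k)$. With (D.3), this yields
$$\operatorname{Var}U(\theta)\le Cn\omega^2.\tag{D.10}$$

For bounded $t$ and $x_k$, we have $|u_k(tn^{-1/2})-u_k|\le C\lambda_nn^{-1/2}$ and $\max_j\Pr(N_k'=j)\le C\min(1,\lambda_n^{-1/2})$. Both parts of (D.3) then give
$$\mathrm E\{\nabla g(N_k',u_k(tn^{-1/2}))-\nabla g(N_k',u_k)\}^2\le C\omega^2(n^{-1/2}+\sigma^{-1/2}).$$
Cells with large $|x_k|$ are controlled by (D.2) and (D.3), and $y_k(tn^{-1/2})-x_k=O(n^{-1/2})$. Hence, uniformly for bounded $t$,
$$\operatorname{Var}\{U(tn^{-1/2})-U(0)\}=o(n\omega^2).\tag{D.11}$$

*Step 4: normality of $U(0)$.* Let $\tilde N_k(\cdot)$ be independent Poisson processes with rates $p_k$. The multinomial counts can be realized as their values at the time $n+w_nn^{1/2}$ of the $n$th point overall, where $w_n=O_p(1)$. Put
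$$\Gamma_\pm(w)=\frac1{\omega n^{1/2}}\sum_k(x_k)_\pm\,g(\tilde N_k(n+wn^{1/2}),u_k).$$
For fixed $w$, the variance of $\Gamma_\pm(w)-\Gamma_\pm(0)$ is at most
$$Cn^{-1}\sum_kx_k^2(n^{1/2}p_k+np_k^2)\to0.$$
By (D.4), its mean tends to $w\int x_\pm\phi\bar\alpha$. This limit is the same for both signs, since $\bar\alpha$ is even. The processes $\Gamma_\pm$ are monotone, so the convergence in probability is uniform for bounded $w$. Therefore
$$U(0)/(\omega n^{1/2})=\Gamma_+(0)-\Gamma_-(0)+o_p(1).$$

The leading term on the right is a sum of independent variables. Its mean tends to zero by (D.5), and its variance tends to $K$ by (D.4). By (D.3), the fourth central moments of the summands total at most
$$Cn^{-2}\sum_kx_k^4(u_k+u_k^2)=O(n^{-1}+\sigma^{-1}).$$
Lyapunov's theorem gives
$$U(0)/(\omega n^{1/2})\to N(0,K).\tag{D.12}$$

*Step 5: locating the global maximum.* By Step 2 and (D.10), $\{L(\theta)-L(0)\}/(n\omega)$ converges in probability to $\int_0^\theta\Upsilon$, uniformly on bounded sets. So there is an $\varepsilon>0$ such that, for each fixed $Q\ge1$, with probability tending to one,
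$$\sup_{\delta\le|\theta|\le2Q}L(\theta)\le L(0)-\varepsilon n\omega.$$
Since $L\ge0$, this also gives $L(0)\ge\varepsilon n\omega$.

It remains to bound $L$ on $|\theta|\ge2Q$, including $\theta=\pm\infty$. The constants below do not depend on $Q$. For integer $x\geq0$,
$$G(x,v)\le c_2v\min(x,1),\qquad G(x,v)\le2(c_2xv)^{1/2}.$$

If $|x_k|\le Q$ and $n$ is large, $p_k(\theta)$ decreases as $\theta$ moves outward from $\pm2Q$. It is thus at most $2\phi(Q)/\sigma$. These cells contribute at most
$$2c_2\lambda_n\phi(Q)\min(n,3Q\sigma)\le6c_2Q\phi(Q)n\omega.$$

Let $n_Q$ be the number of observations in the other cells, so that $\mathrm En_Q\le n/Q^2$. If $\lambda>0$, then $\omega$ is bounded away from zero, and these cells contribute at most $2(c_2nn_Q)^{1/2}$ by Cauchy–Schwarz.

If $\lambda=0$, then with probability at least $1-4n/\sigma^2\to1$, every observation satisfies $|Y_i-m\pi_*|\le\sigma^2/2$. On this event $Y_i(m-Y_i)/m\ge\sigma^2/4$, so
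$$\sup_\pi p_\pi(Y_i)=p_{Y_i/m}(Y_i)\le C/\sigma.$$
The other cells then contribute at most $C\omega n_Q$.

In either case, a large $Q$ makes $\sup_{|\theta|\ge2Q}L(\theta)<\varepsilon n\omega$ with limiting probability arbitrarily close to one. Hence $\Pr(|\hat\theta|\le\delta)\to1$.

*Step 6: the limit.* Put $\tilde U=U-\mathrm EU$. Suppose that $|\hat\theta|\le\delta$ and $2^j\le n^{1/2}|\hat\theta|<2^{j+1}$, where $j\ge0$. For large $n$, the inequality $L(\hat\theta)\ge L(0)$, with (D.7) and (D.9), forces
$$\int_{|\theta|\le\min(\delta,\,2^{j+1}n^{-1/2})}|\tilde U(\theta)|\,d\theta\ge c\omega4^j.$$
By (D.10), the integral has expectation at most $C\omega2^j$, so this event has probability at most $C2^{-j}$. Summing over large $j$ gives $n^{1/2}\hat\theta=O_p(1)$.

Integrating (D.7) and (D.8), and controlling the random remainder by (D.11), we obtain
$$\frac{L(tn^{-1/2})-L(0)}\omega=\frac{tU(0)}{\omega n^{1/2}}-\frac{Jt^2}2+o_p(1),$$
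uniformly for bounded $t$. With (D.12), this shows that $n^{1/2}\hat\theta\to N(0,K/J^2)$. Finally,
$$(nI)^{1/2}(\hat\pi-\pi_*)=n^{1/2}\mu_{\hat\theta}=n^{1/2}\hat\theta\{1+o_p(1)\}.\qquad□$$

### E. Proof of Corollary 2

For fixed $m$, Theorem 1 and the continuity of $e$ give $\mathcal L_{m,n}\to\mathcal L_m$. Choose an increasing sequence $n(m)$ such that the Lévy distance between $\mathcal L_{m,n(m)}$ and $\mathcal L_m$ is below $1/m$. By Theorem 2, applied along subsequences, $\mathcal L_{m,n}\to N\{0,1/e(\infty)\}$ whenever $m$ and $n$ both tend to infinity. Hence $\mathcal L_m$ has the same limit.

Now take any sequence of pairs $(m,n)$ with $n\to\infty$. It has a subsequence along which $m$ is either constant or tends to infinity. In both cases the distance between $\mathcal L_{m,n}$ and $\mathcal L_m$ tends to zero, which proves the uniformity. □
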